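\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}{Construction}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\enc}{\mathbf{enc}}

\title{Constructing Fact-Storing MLPs with a Constant Number of Parameters per Fact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
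\maketitle

\begin{abstract}
An MLP stores a fact when its output on a key gives the highest score to the correct value embedding. Dugan et al.\ constructed gated MLPs that store $N$ facts over $M$ values in $\R^d$ with $O(\rho^{-2}N\log M)$ parameters, where $\rho$ is the decodability of the values. We reduce this to $O(N+\rho^{-2}N\log M/\log(eN/d))$ for the same architecture with ReLU, Swish, GELU or sigmoid gates. For $F\ge d^{1+\varepsilon}$ facts with spherical embeddings, the best known bounds drop from $O(F\log F)$ parameters and $O(F\log^2F)$ bits to $O(F)$ parameters and an optimal $O(F\log F)$ bits. Our results include 1) a bound in terms of the solid angles of the decoding cones, which can be far smaller than the bound in terms of $\rho$, 2) a sparse coding theorem for arbitrary convex sets, and 3) a matching lower bound for real weights. The last determines the worst-case cost of gated ReLU MLPs up to absolute constants for all sufficiently small $\rho$, all large $d$, and all $d\le N\le M\le e^d$. It also shows that polynomial gates cannot achieve the logarithmic saving in the worst case.
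\end{abstract}

\section{Introduction}

Language models recall many facts, and much of this recall has been traced to MLP layers that act as key-value memories \citep{geva}. This has prompted a basic question about representation: given embeddings of the keys and the values, how large must an MLP be to realize every map from keys to values?

\citet{nichani} answered this question up to polylogarithmic factors for random embeddings. The main theorem of \citet[Section 4.3]{dugan} stores $N$ facts over $M$ values with $O(\rho^{-2}N\log M)$ parameters, for generic keys and any values of decodability $\rho>0$. \citet{garcia} then obtained the rate $F\log F$, for $N=M=F$ and isotropic embeddings, with a bilinear construction that tolerates noisy queries. For linear memories with Gaussian embeddings, \citet{barnfield} proved that $(2+o(1))F\log F$ real parameters are necessary and sufficient.

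Although these results agree on the rate $F\log F$, they leave three questions open.
\begin{enumerate}[label=\textbf{Q\arabic*:}]
\item \textbf{Does small decodability force a large MLP?} The factor $\rho^{-2}$ comes from a Johnson--Lindenstrauss projection. It is large even for simple value sets such as the vertices of a cube.
\item \textbf{Is the logarithmic factor needed?} Counting shows that $N\log_2M$ \emph{bits} are necessary, whereas the upper bounds count \emph{real parameters}. The precision analyses of \citet{dugan} and \citet{garcia} cost a further logarithmic factor. Neither the optimal number of parameters nor the optimal number of bits follows from these bounds.
\item \textbf{What is the worst-case cost at a given decodability?} The counting bound does not involve $\rho$, and it does not apply to real weights.
\end{enumerate}

\textbf{Q1:} In Section~\ref{sec:geometry} we measure the values by $\tau$, the negative logarithm of the smallest solid angle of a decoding cone. We have $\log M\le\tau=O(\rho^{-2}\log M)$. For cubes and regular polygons $\tau=\log M$, although $\rho\to0$. Our construction pays only for $\tau$.

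\textbf{Q2:} In Section~\ref{sec:construction} we store every fact set with
\[
O\!\left(N+\frac{N\tau}{\log(eN/d)}\right)
\]
parameters. We keep the encoder-decoder form of \citet{dugan}, but replace their short dense codes by long sparse codes. The encoder pays $O(1)$ parameters for each nonzero entry in the code of a key, while the \emph{position} of that entry conveys on the order of $\log(eN/d)$ bits. For spherical embeddings and $F\ge d^{1+\varepsilon}$, the result is $O(F)$ integer weights of $O(\log F)$ bits each.

\textbf{Q3:} In Section~\ref{sec:lower} we prove a matching lower bound for gated ReLU MLPs with real weights. For example, let $N=M=F\ge d^{1+\varepsilon}$, and let $\rho^{-2}$ lie between a large constant and $d/\log F$. The worst-case cost is then $\Theta(\rho^{-2}F)$ with ReLU gates, and $\Omega(\rho^{-2}F\log F)$ with any fixed polynomial gate.

In short, the factor $\rho^{-2}$ in the theorem of \citet{dugan} is necessary in this regime, and the logarithmic factor can be removed.

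\section{Preliminaries}

\subsection{Definitions}

We use the fact-storage model of \citet{nichani} and \citet{dugan}. The keys are $\K=(\mb k_1,\dots,\mb k_N)$ and the values are distinct vectors $\V=(\mb v_1,\dots,\mb v_M)$, all in $\R^d$. Throughout, $N\ge d\ge2$, $M\ge2$, and
\[
\lambda:=\log(eN/d)\ge1 .
\]
Logarithms are natural, $\gamma$ is the standard Gaussian measure, and implied constants are absolute unless stated otherwise.

\paragraph{Fact sets and their cost.}
The \emph{decoding cone} of value $j$ is the open convex set
\[
\cC_j=\{\mb o\in\R^d:\ip{\mb o}{\mb e_{jk}}>0\text{ for all }k\ne j\},
\qquad \mb e_{jk}=\frac{\mb v_j-\mb v_k}{\|\mb v_j-\mb v_k\|}.
\]
A function $\mb g:\R^d\to\R^d$ \emph{stores} the fact set $f:[N]\to[M]$ if $\mb g(\mb k_i)\in\cC_{f(i)}$ for all $i$. A gated MLP of width $h$ is a function
\[
\mb g(\mb x)=\mb B\big(\sigma(\mb G\mb x)\odot\mb A\mb x\big),
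\qquad \mb A,\mb G\in\R^{h\times d},\quad\mb B\in\R^{d\times h}.
\]
It has $3dh$ parameters, zero entries included. The \emph{fact-storage cost} $W_\sigma(\K,\V)$ is the least value of $3dh$ such that every fact set is stored by some gated MLP of width $h$.

\paragraph{Decodability.}
The decodability of \citet{dugan} is
\[
\rho(\V)=\min_j\ \max_{\|\mb u\|=1}\ \min_{k\ne j}\ \ip{\mb u}{\mb e_{jk}}.
\]
We write $\mb u_j$ for a maximizing unit vector. All decoding cones are nonempty exactly when $\rho(\V)>0$.

\paragraph{Keys and activations.}
The keys are in \emph{general position} if any $\lfloor d/2\rfloor+1$ of them are linearly independent. This holds for generic keys. An activation is \emph{ramp-like} if $\sup_t|\sigma(t)-\ReLU(t)|<\infty$, as for ReLU, Swish, GELU and softplus. It is \emph{step-like} if it has distinct finite limits at $\pm\infty$, as for the sigmoid and $\tanh$.

\subsection{Related Work}

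The closest works are \citet{dugan} and \citet{garcia}, whose bounds appear in Table~\ref{tab:compare}. From the former we take the decodability, the directions $\mb u_j$, and the division of the MLP into a nonlinear encoder and a linear decoder. The threshold proved by \citet{barnfield}, which was also predicted by \citet{giorlandino}, concerns linear maps and so does not conflict with our upper bound.

A second line of work studies memorization of scalar labels. \citet{baum} isolated groups of about $d$ points in thin slabs, using a constant number of neurons per group. \citet{bubeck} extended this to ReLU networks and real labels, and \citet{madden} treated smooth activations. Our encoder gadget is a gated, bias-free form of the slab construction. Deep networks can memorize with fewer than $N$ parameters \citep{vardi}, and learnable embeddings allow other storage mechanisms \citep{ravfogel}. Here there is one hidden layer and the embeddings are given.

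Our decoder draws on sparse superposition codes \citep{joseph}. In particular, \citet{vst} compress a source under squared error by choosing columns of a Gaussian matrix one after another. We need to reach an arbitrary convex set, with a number of columns controlled by its measure alone. Scanning shared random samples until one is accepted is a standard device \citep{harsha}, and revealing a Gaussian vector gradually is familiar from stochastic localization \citep{eldan}.

Our lower bounds use the sign-pattern method of \citet{warren}, applied to networks as in \citet{goldberg} and \citet{bartlett}. We combine it with the hyperplane tessellations used in one-bit compressed sensing \citep{jacques}.

\section{Solid Angles and Fact-Storage Cost}\label{sec:geometry}

Decodability measures the largest circular cone that fits inside a decoding cone. Our construction makes use of the whole decoding cone.

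\subsection{A Metric \texorpdfstring{$\tau(\V)$}{tau(V)} Based on Solid Angles}

\begin{definition}
The \emph{angular information} of the values is $\tau(\V)=\max_j\log(1/\gamma(\cC_j))$.
\end{definition}

The cones partition $\R^d$ up to a null set, so $\tau(\V)\ge\log M$. Equality holds whenever a group of orthogonal maps acts transitively on the values. Thus $\tau=\log M$ for the vertices of a cube, where $\rho^{-2}=\log_2M$, and for a regular $M$-gon, where $\rho=\sin(\pi/M)$.

\subsection{Relating \texorpdfstring{$\tau$ to $\rho$}{tau to rho}}

For $0<\rho\le1$, define
\begin{equation}\label{eq:psi}
q_0=\min\{d,M,\rho^{-2}\},\qquad
\ell=\log\frac{eM}{q_0},\qquad
y=\frac{\ell}{\rho^2d},\qquad
\Psi=d\log(1+y).
\end{equation}

\begin{lemma}\label{lem:tau}
If $\V$ has at most $M$ values and $\rho(\V)\ge\rho$, then $\tau(\V)\le7\Psi\le7\rho^{-2}\log(eM)$.
\end{lemma}

The proof is in Appendix~\ref{app:tau}. Section~\ref{sec:lower} shows that $\Psi$ gives the correct worst-case dependence on $\rho$.

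\section{MLP Constructions}\label{sec:construction}

Our MLP has the form $\mb g(\mb x)=\mb D\,\enc(\mb x)$. Value $j$ receives a code $\mb c_j\in[0,1]^m$ with at most $r$ nonzero entries. The encoder sends $\mb k_i$ to $\mb c_{f(i)}$, and the decoder $\mb D\in\R^{d\times m}$ sends $\mb c_j$ into $\cC_j$. Section~\ref{sec:encoder} shows that this costs $O(dm+Nr)$ parameters, so we can afford $m$ as large as $rN/d$. Section~\ref{sec:decoder} uses this length to make $r$ small.

\subsection{The Encoder}\label{sec:encoder}

\begin{construction}[Slab Gadget]\label{con:gadget}
Let the keys be in general position. Let $I\subseteq[N]$ satisfy $|I|\le\lfloor d/2\rfloor$, and let $c_i\ge0$ for $i\in I$. Choose $\mb a,\mb z,\mb w\in\R^d$ with
\begin{align*}
&\ip{\mb a}{\mb k_i}=c_i,\qquad\ip{\mb z}{\mb k_i}=1,\qquad\ip{\mb w}{\mb k_i}=0&&(i\in I),\\
&|\ip{\mb w}{\mb k_i}|>|\ip{\mb a}{\mb k_i}|+|\ip{\mb z}{\mb k_i}|&&(i\notin I).
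\end{align*}
Put $p_+(\mb x)=\ip{\mb w+\mb a}{\mb x}$ and $p_-(\mb x)=\ip{\mb w-\mb z}{\mb x}$. Then the sum of two gated neurons
\[
\phi=p_+\ReLU(p_-)-p_-\ReLU(p_+)
\]
satisfies $\phi(\mb k_i)=c_i$ for $i\in I$ and $\phi(\mb k_i)=0$ for $i\notin I$.
\end{construction}

\begin{proof}
The keys indexed by $I$ are independent, so $\mb a$ and $\mb z$ exist. No other key lies in their span. A generic vector orthogonal to this span therefore has nonzero inner product with every other key, and a large multiple of it serves as $\mb w$.

For $i\in I$ we have $p_+(\mb k_i)=c_i$ and $p_-(\mb k_i)=-1$, which gives $\phi(\mb k_i)=c_i$. For $i\notin I$ the numbers $p_\pm(\mb k_i)$ have the same sign, which gives $\phi(\mb k_i)=0$.
\end{proof}

\begin{lemma}[Sparse Encoder]\label{lem:encoder}
Let the keys be in general position, and let $\mb c_1,\dots,\mb c_M\in[0,1]^m$ each have at most $r$ nonzero entries. For every fact set $f$ there is a map $\enc(\mb x)=\mb E(\ReLU(\mb G\mb x)\odot\mb A\mb x)$ of width
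\[
h\le2\min\{Nr,\ m+3Nr/d\}
\]
such that $\enc(\mb k_i)=\mb c_{f(i)}$ for all $i$. Each column of $\mb E$ is a standard basis vector.
\end{lemma}

\begin{proof}
For $l\in[m]$, let $I_l=\{i:\mb c_{f(i)}[l]\ne0\}$. Then $\sum_l|I_l|\le Nr$. Split $I_l$ into as few groups of size at most $\lfloor d/2\rfloor$ as possible. Since $\lfloor d/2\rfloor\ge d/3$, there are at most $\min\{|I_l|,1+3|I_l|/d\}$ groups. Apply Construction~\ref{con:gadget} to each group with targets $\mb c_{f(i)}[l]$, and add the resulting gadgets to form output coordinate $l$.
\end{proof}

\paragraph{Other activations.}
If $\sigma$ is ramp-like, then $\sigma(Qt)/Q\to\ReLU(t)$ as $Q\to\infty$. If $\sigma$ is step-like, then
\[
\ip{\mb a}{\mb x}\,
\frac{\sigma(Q\ip{\mb w+\mb z}{\mb x})-\sigma(Q\ip{\mb w-\mb z}{\mb x})}{\sigma(+\infty)-\sigma(-\infty)}
\]
converges to $\phi(\mb x)$ at every key. In both cases, Lemma~\ref{lem:encoder} holds at the same width with arbitrarily small error. For a non-gated MLP, the three neurons $\ReLU(\ip{\mb w+\mb a}{\mb x})+\ReLU(\ip{\mb w-\mb a}{\mb x})-2\ReLU(\ip{\mb w}{\mb x})$ agree with $\phi$ at every key.

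\subsection{The Decoder and \texorpdfstring{$\tau$}{tau}}\label{sec:decoder}

We want a sparse combination of Gaussian columns to land in a convex set $\cS$ of small measure. Write a standard Gaussian vector as $s\mb x+\sqrt{1-s^2}\,\mb z$, with $\mb x$ and $\mb z$ independent standard Gaussians. Once $\mb x$ is fixed, the remaining target for $\mb z$ is
\[
\cS_{s,\mb x}:=\frac{\cS-s\mb x}{\sqrt{1-s^2}}.
\]
The next lemma gives a step size $s$ at which a random $\mb x$ has a fair chance of enlarging the target by a factor $L$. This chance depends on neither the dimension nor the measure of $\cS$.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $L\ge2$, and let $\cS\subseteq\R^d$ be open and convex with $0<\gamma(\cS)\le1/(2L)$. There is a step size $s=s(\cS)\in(0,1)$ such that
\[
\Pr_{\mb x\sim\gamma}\big[\gamma(\cS_{s,\mb x})\ge L\gamma(\cS)\big]\ge\frac1{16L^3}.
\]
\end{lemma}

\begin{proof}
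Let $p=\gamma(\cS)$. For $s\in[0,1]$, put
\[
\Phi_s(\mb x)=\frac1p\Pr_{\mb z\sim\gamma}\big[s\mb x+\sqrt{1-s^2}\,\mb z\in\cS\big],
\qquad
\psi(s)=\E_{\mb x\sim\gamma}\,(\Phi_s(\mb x)-L)_+ .
\]
Then $0\le\Phi_s\le1/p$ and $\E\Phi_s=1$. For $\mb x$ outside the null set $\partial\cS$, the map $s\mapsto\Phi_s(\mb x)$ is continuous on $[0,1]$. Hence $\psi$ is continuous. Since $\psi(0)=0$ and $\psi(1)=1-Lp\ge1/2$, there is a smallest $s\in(0,1)$ with $\psi(s)=1/4$. Fix this $s$ and let $H(z)=\Pr[\Phi_s(\mb x)\ge z]$. We must bound $H(L)$ from below.

First,
\[
\tfrac34=\E\min\{\Phi_s,L\}\le\tfrac12+L\,H(\tfrac12),
\qquad\text{so}\qquad H(\tfrac12)\ge\frac1{4L}.
\]
Second, $\Phi_s$ is log-concave by Pr\'ekopa's theorem (Appendix~\ref{app:external}, (E1)). The convex sets $U_t=\{\Phi_s\ge e^t\}$ therefore satisfy $(1-\theta)U_t+\theta U_{t'}\subseteq U_{(1-\theta)t+\theta t'}$ for $0<\theta<1$. Since $\gamma$ is log-concave, the function $t\mapsto\log H(e^t)$ is concave.

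Suppose that $H(L)<1/(16L^3)$. Then $H(L)/H(1/2)<(2L)^{-2}$, so the chord of this concave function between $\log(1/2)$ and $\log L$ has slope less than $-2$. It follows that $H(z)\le H(L)(L/z)^2$ for all $z\ge L$. Therefore
\[
\tfrac14=\psi(s)=\int_L^\infty H(z)\,dz\le L\,H(L)<\frac1{16L^2},
\]
which is a contradiction.
\end{proof}

Repeating this step produces the codes.

\begin{construction}[Sparse Decoder]\label{con:decoder}
The input is a nonempty open convex set $\cS$, a number $L\ge2$, and a matrix $\mb D$ with columns $\mb d_1,\dots,\mb d_m$. Start with $\mb c=\mb 0$ and $\alpha=1$. For $l=1,\dots,m$, let $\mathcal T=(\cS-\mb D\mb c)/\alpha$ and do the following.
\begin{enumerate}
\item Suppose $\gamma(\mathcal T)\le1/(2L)$, and let $s=s(\mathcal T)$. If $\gamma(\mathcal T_{s,\mb d_l})\ge L\gamma(\mathcal T)$, accept the column: set $\mb c[l]=\alpha s$, and then replace $\alpha$ by $\alpha\sqrt{1-s^2}$.
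\item Suppose instead $\gamma(\mathcal T)>1/(2L)$. If $\mb d_l\in\mathcal T$, accept the column: set $\mb c[l]=\alpha$ and return $\mb c$.
\end{enumerate}
\end{construction}

\begin{theorem}[Sparse Coding of Convex Sets]\label{thm:coding}
Let $\cS_1,\dots,\cS_M\subseteq\R^d$ be open convex sets of Gaussian measure at least $e^{-t}$, and let $L\ge2$. Set $r=1+\lfloor t/\log L\rfloor$ and
\begin{equation}\label{eq:m}
m=\big\lceil16L^3\big(2r+8\log(4M)\big)\big\rceil .
\end{equation}
Let $\mb D\in\R^{d\times m}$ have i.i.d.\ standard Gaussian entries. With probability at least $3/4$, for every $j$ there is a vector $\mb c_j\in[0,1]^m$ with at most $r$ nonzero entries and $\mb D\mb c_j\in\cS_j$.
\end{theorem}

\begin{proof}
Run Construction~\ref{con:decoder} on $\cS_j$. An acceptance in case 1 replaces $\mathcal T$ by the open convex set $\mathcal T_{s,\mb d_l}$, whose measure is at least $L$ times as large. There are thus at most $r-1$ such acceptances. An acceptance in case 2 returns a vector with all the required properties.

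Each column is independent of the earlier ones. By Lemma~\ref{lem:amplify}, while the procedure is running, each column is accepted with conditional probability at least $\beta=1/(16L^3)$. Since $m\beta\ge2r$, the Chernoff bound shows that the procedure fails to return with probability at most
\[
\Pr[\mathrm{Bin}(m,\beta)<r]\le e^{-m\beta/8}\le\frac1{4M}.
\]
A union bound over $j$ completes the proof.
\end{proof}

\subsection{Full MLP Construction}

\begin{theorem}[Full Construction]\label{thm:main}
Let $\sigma$ be ramp-like or step-like, let the keys be in general position, and let $\rho(\V)>0$. Then
\[
W_\sigma(\K,\V)=O\!\left(N+\min\left\{\frac{N\,\tau(\V)}{\log(eN/d)},\ dN,\ dM\right\}\right).
\]
In particular,
\begin{equation}\label{eq:rho-bound}
W_\sigma(\K,\V)=O\!\left(N+\frac{\rho(\V)^{-2}\,N\log M}{\log(eN/d)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Write $\tau=\tau(\V)$. We aim for the shifted cones $\cS_j=\cC_j+\mb u_j\subseteq\cC_j$, which will later leave room for rounding. The density of $\mathcal N(\mb u_j,\mb I)$ with respect to $\gamma$ has second moment $e$. Cauchy--Schwarz therefore gives
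\[
\gamma(\cC_j)=\Pr_{\mb x\sim\gamma}[\mb x+\mb u_j\in\cS_j]\le\sqrt{e\,\gamma(\cS_j)}.
\]
Since $\tau\ge\log2$, we get $\gamma(\cS_j)\ge e^{-2\tau-1}\ge e^{-4\tau}$.

\emph{Sparse codes.} Apply Theorem~\ref{thm:coding} with $t=4\tau$ and $L=2(N/d)^{1/4}$. Then $\lambda\le4\log L\le4L$. Using $\tau\ge\log M$, we obtain
\[
r\le1+\frac{16\tau}{\lambda},\qquad
m=O(L^3\tau)=O\!\left(\frac{N\tau}{d\lambda}\right).
\]
Lemma~\ref{lem:encoder} with $\mb B=\mb D\mb E$ gives a gated ReLU MLP with $\mb g(\mb k_i)=\mb D\mb c_{f(i)}\in\cS_{f(i)}$. It has $3dh\le6dm+18Nr=O(N+N\tau/\lambda)$ parameters.

\emph{One-hot codes.} Alternatively, let $\mb D$ have columns $2\mb u_j\in\cS_j$ and let the codes be the standard basis vectors. Lemma~\ref{lem:encoder} with $m=M$ and $r=1$ gives $3dh\le\min\{6dN,\ 6dM+18N\}$.

The better of these two constructions proves the first bound for ReLU. The cones are open, so the approximations at the end of Section~\ref{sec:encoder} extend it to the other activations. Lemma~\ref{lem:tau} then gives \eqref{eq:rho-bound}.
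\end{proof}

Construction~\ref{con:decoder} evaluates Gaussian measures of convex sets. The bound \eqref{eq:rho-bound} can also be attained by a closed-form rule that only thresholds the entries of $\mb D^\top\mb u_j$; see Appendix~\ref{app:closed}.

\subsection{Bit Complexity}

A saving in real parameters could be canceled by a loss in precision. We now show that logarithmic precision suffices. Call the keys \emph{$\kappa$-independent}, for $\kappa>0$, if they have norm at most $1$ and each lies at distance at least $\kappa$ from the span of any $\lfloor d/2\rfloor$ others.

\begin{theorem}\label{thm:bits}
If $\sigma$ is ramp-like and the keys are $\kappa$-independent, then Theorem~\ref{thm:main} holds with integer weights of $O(\log(N/(\kappa\rho(\V))))$ bits each. The constant in this bit bound depends only on $\sigma$. Independent uniform keys on the unit sphere are $(N^{-3}/3)$-independent with probability at least $1-1/N$.
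\end{theorem}

The proof is in Appendix~\ref{app:bits}.

\begin{corollary}[Spherical Embeddings]\label{cor:sphere}
Fix $\varepsilon>0$ and a ramp-like $\sigma$. Let $N=M=F$ with $d^{1+\varepsilon}\le F\le e^{d/24}$. Let the keys be i.i.d.\ uniform on the unit sphere, and likewise the values; the two lists may be independent or tied. With probability at least $1-2/F$, every fact set is stored by a gated MLP with $O_\varepsilon(F)$ integer weights of $O_\sigma(\log F)$ bits each.
\end{corollary}

\begin{proof}
By (E5) in Appendix~\ref{app:external}, all inner products between distinct values are at most $1/2$, except with probability at most $F^2e^{-d/8}\le1/F$. On this event $\ip{\mb v_j}{\mb e_{jk}}=\|\mb v_j-\mb v_k\|/2\ge1/2$, so $\rho(\V)\ge1/2$. Also $\lambda\ge\frac{\varepsilon}{1+\varepsilon}\log F$. Apply \eqref{eq:rho-bound} and Theorem~\ref{thm:bits}.
\end{proof}

There are $F^F$ fact sets, so the total of $O(F\log F)$ bits is optimal up to a constant factor. For large $d$, the corollary covers the scaling $F\asymp d^2$ used in the experiments of \citet{dugan}.

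\begin{table}[t]
\centering
\caption{Orders of growth of fact-storage bounds. The last two columns refer to the setting of Corollary~\ref{cor:sphere}. The bit counts for earlier work follow the precision analyses in those papers. The parameter lower bounds are for ReLU gates, under the hypotheses of Section~\ref{sec:lower}.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
& Parameters, general values & Parameters, spherical & Bits, spherical\\
\midrule
\citet{nichani} & -- & $F\operatorname{polylog}F$ & --\\
\citet{dugan} & $\rho^{-2}N\log M$ & $F\log F$ & $F\log^2F$\\
\citet{garcia} & $F\log F\times{}$geometric penalties & $F\log F$ & $F\log^2F$\\
This paper & $N+N\min\{d,\tau/\lambda\}$, with $\tau\le7\Psi$ & $F$ & $F\log F$\\
\midrule
Lower bound & $N\min\{d,\Psi/\lambda\}$, worst case & $F$ & $F\log F$\\
\bottomrule
\end{tabular}
\end{table}

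\section{Lower Bounds on Fact-Storage Cost}\label{sec:lower}

The parameter lower bounds in this section allow arbitrary real weights and arbitrary keys.

\subsection{A Constant Number of Parameters per Fact Is Necessary}

Put $\lambda_\sigma=\lambda$ if $\sigma=\ReLU$, and $\lambda_\sigma=\log(e(\nu+2))$ if $\sigma$ is a polynomial of degree $\nu$.

\begin{lemma}\label{lem:count}
Let $\sigma$ be ReLU or a polynomial. Fix the keys and test vectors $\mb t_1,\dots,\mb t_T\in\R^d$. As $\mb g$ ranges over gated MLPs with $W=3dh$ parameters, the number of sign arrays $(\operatorname{sign}\ip{\mb t_l}{\mb g(\mb k_i)})_{l,i}$ is at most
\[
\exp\big(W\,[\,8\lambda_\sigma+\log(1+NT/W)\,]\big).
\]
\end{lemma}

\begin{proof}
For a polynomial activation, the $NT$ inner products are polynomials of degree at most $\nu+2$ in the weights. Warren's bound (Appendix~\ref{app:external}, (E3)) gives the claim.

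For ReLU, the $Nh$ gate inputs are linear in the $dh$ entries of $\mb G$, so they have at most $(8eN/d)^{dh}$ sign patterns. Once this pattern is fixed, the $NT$ inner products agree with fixed polynomials of degree at most $3$ in the weights. These have at most $(24e(1+NT/W))^W$ sign patterns. Multiply the two bounds and use $\log(192e^2N/d)\le8\lambda$.
\end{proof}

\begin{proposition}\label{prop:linear}
If $M\ge N$, then $W_{\ReLU}(\K,\V)\ge N/28$ for all $\K$ and $\V$.
\end{proposition}

\begin{proof}
Take the differences $\mb v_j-\mb v_k$ as test vectors. The sign array determines the stored fact set. Hence $N\log M\le W[8\lambda+\log(1+M^3)]\le28W\log M$.
\end{proof}

In the setting of Corollary~\ref{cor:sphere}, the cost with ReLU gates is therefore $\Theta_\varepsilon(F)$.

\subsection{The Worst-Case Cost at a Given Decodability}

Let $\mathcal V(M,\rho)$ be the collection of value lists in $\R^d$ that have between $2$ and $M$ values and decodability at least $\rho$. Recall $\Psi$ from \eqref{eq:psi}.

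\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $d_0,\rho_0>0$ such that the following holds whenever $d_0\le d\le N\le M\le e^d$ and $0<\rho\le\rho_0$, for any keys $\K$.
\begin{enumerate}[label=(\alph*)]
\item For ReLU gates,
\[
\sup_{\V\in\mathcal V(M,\rho)}W_{\ReLU}(\K,\V)
=\Omega\!\left(N\min\left\{d,\ \frac{\Psi}{\log(eN/d)}\right\}\right).
\]
If the keys are in general position, then $\Omega$ can be replaced by $\Theta$.
\item If $\sigma$ is a polynomial of degree $\nu$, then
\[
\sup_{\V\in\mathcal V(M,\rho)}W_\sigma(\K,\V)=\Omega\!\left(\frac{N\min\{d,\Psi\}}{\log(e(\nu+2))}\right).
\]
\item Suppose a family of at most $2^B$ functions $\R^d\to\R^d$ contains, for each $\V\in\mathcal V(M,\rho)$ and each fact set, a function that stores it. Then $B=\Omega(N\min\{d\lambda,\Psi\})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Half of the available values are used to form a fixed polytope. Each remaining value lies just outside this polytope, so that its decoding cone is narrow. There are many well-separated places for each such value, and an MLP that stores the facts reveals which places were chosen. Lemma~\ref{lem:count} limits the number of choices that an MLP can express.

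Part (b) applies to bilinear MLPs, the class used by \citet{garcia}. For $N=M=F$, it gives values of constant decodability on which they need $\Omega(F\log F)$ real parameters. Thus Theorem~\ref{thm:main} requires some hypothesis on the activation. Part (c) shows that the total number of bits in Theorem~\ref{thm:bits} is optimal in the worst case when $N\ge d^{1+\varepsilon}$ and $\kappa,\rho\ge N^{-O(1)}$.

\section{Discussion}

The upper and lower bounds identify the same source of capacity. In the construction, each gadget selects about $d/2$ of the $N$ keys, and this selection carries on the order of $\log(eN/d)$ bits per weight. In Lemma~\ref{lem:count}, the same factor arises from counting ReLU gate patterns. It is absent for polynomial gates.

Our results concern storage at the given keys. The slabs are thin, and we do not claim that the construction tolerates the query noise produced by attention, which \citet{dugan} and \citet{garcia} study. Nor do we claim that gradient descent finds such weights. The constants have not been optimized, and the theorem of \citet{dugan} covers some analytic activations that are neither ramp-like nor step-like. Two questions remain open here: the exact dependence on $\rho$ when $M$ is much smaller than $N$, and a real-weight lower bound like Theorem~\ref{thm:lower}(a) for Swish or GELU.

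\appendix

\section{Theoretical Results}

Appendix~\ref{app:external} states the external results we use. Appendix~\ref{app:tau} proves Lemma~\ref{lem:tau}, and Appendix~\ref{app:closed} gives the closed-form decoder. Appendices~\ref{app:bits} and~\ref{app:lower} prove Theorems~\ref{thm:bits} and~\ref{thm:lower}.

\subsection{External Results}\label{app:external}

\begin{enumerate}[label=(E\arabic*)]
\item \emph{Log-concavity} \citep{prekopa}. The convolution of a Gaussian density with the indicator of a convex set is log-concave. For convex $U,U'$ and $0<\theta<1$, we have $\gamma((1-\theta)U+\theta U')\ge\gamma(U)^{1-\theta}\gamma(U')^\theta$.
\item \emph{Slabs} \citep{sidak}. The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.
\item \emph{Sign patterns} \citep{warren,goldberg}. Any $J$ real polynomials of degree at most $D\ge1$ in $W$ variables realize at most $(8eD\max\{1,J/W\})^W$ sign vectors in $\{-1,0,1\}^J$.
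\item \emph{Nets} \citep{haussler,blumer}. Let $\mu$ be a probability measure on $\R^n$ and let $0<\eta\le1/2$. There is a set of $O((n/\eta)\log(1/\eta))$ points that meets every intersection of two open halfspaces of measure at least $\eta$. This is the $\varepsilon$-net theorem for a class of VC dimension $O(n)$.
\item \emph{Spherical vectors} \citep[Lemma 2.2 in each]{ball,dasgupta}. Let $\mb x$ be uniform on the unit sphere of $\R^d$. For a unit vector $\mb u$, we have $\Pr[\ip{\mb x}{\mb u}\ge1/2]\le e^{-d/8}$. For an orthogonal projection $\Pi$ of rank $k<d$ and $0<\beta<1$, we have $\Pr[\|\Pi\mb x\|^2\le\beta k/d]\le(e\beta)^{k/2}$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:tau}}\label{app:tau}

We estimate the measure of an intersection of slabs in the manner of \citet{gluskin}. For a standard normal $\xi$ and $x\ge0$, we use
\[
\Pr[|\xi|>x]\le e^{-x^2/2},\qquad
\Pr[\xi>x]\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge e^{-x^2-2}.
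\]
Fix $j$. Write a standard Gaussian vector as $\xi\mb u_j+\mb w$, where $\mb w$ is an independent standard Gaussian in $\mb u_j^\perp$. Let
\[
P=\{\mb x\in\mb u_j^\perp:|\ip{\mb x}{\mb e_{jk}}|\le\sqrt{2\ell}\text{ for all }k\ne j\}.
\]
Since $\ell\ge1$, (E2) gives
\[
\Pr[\mb w\in P]\ge(1-e^{-\ell})^M\ge\exp(-2Me^{-\ell})\ge e^{-q_0}.
\]
Put $\theta=(1+y)^{-1/2}\le1$. A change of variables gives $\Pr[\mb w\in\theta P]\ge\theta^d\Pr[\mb w\in P]$.

If $\mb w\in\theta P$ and $\xi>\theta\sqrt{2\ell}/\rho$, then $\xi\mb u_j+\mb w\in\cC_j$. Therefore
\[
\log\frac1{\gamma(\cC_j)}\le\frac d2\log(1+y)+q_0+\frac{2dy}{1+y}+2\le\frac52\Psi+3q_0,
\]
where we used $y/(1+y)\le\log(1+y)$ and $q_0\ge1$. Finally, $y\ge q_0/d$ and $q_0/d\le1$, so $\Psi\ge q_0\log2$. This proves $\tau(\V)\le7\Psi$. The second inequality follows from $\Psi\le dy=\rho^{-2}\ell$. \qed

\subsection{A Closed-Form Decoder}\label{app:closed}

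\begin{proposition}
Let $\rho=\rho(\V)>0$, $L=2(N/d)^{1/4}$ and $r=\lceil2\log(4M^2)/(\rho^2\log L)\rceil$. Define $m$ by \eqref{eq:m}, and let $\mb D\in\R^{d\times m}$ be standard Gaussian. Let $\mb c_j$ be the indicator of the first $r$ indices $l$ with $\ip{\mb d_l}{\mb u_j}\ge\sqrt{\log L}$. With probability at least $1/2$, all these codes are defined and satisfy $\mb D\mb c_j\in\cC_j$. Together with Lemma~\ref{lem:encoder}, they attain \eqref{eq:rho-bound}.
\end{proposition}

\begin{proof}
Each column passes the threshold with probability at least $e^{-2}/L\ge1/(16L^3)$. As in Theorem~\ref{thm:coding}, all codes are defined with probability at least $3/4$.

Fix $j\ne k$, and condition on a value of $\mb D^\top\mb u_j$ for which $\mb c_j$ is defined. The components of the columns orthogonal to $\mb u_j$ remain independent standard Gaussians. Hence $\ip{\mb D\mb c_j}{\mb e_{jk}}$ is normal, with mean at least $r\rho\sqrt{\log L}$ and variance at most $r$. It is nonpositive with probability at most $\exp(-\frac12r\rho^2\log L)\le1/(4M^2)$. A union bound over pairs proves the first claim.

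Since $\log(4M)\le r\log L$, we have $m=O(rL^4)=O(rN/d)$. The MLP thus has $O(Nr)$ parameters, which is \eqref{eq:rho-bound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

\paragraph{Step 1: Magnitudes.}
In the proof of Theorem~\ref{thm:main}, use the sparse codes if $m+3Nr/d\le\min\{N,M+3N/d\}$, and the one-hot codes otherwise. In both cases $h\le2N$. In the sparse case $m\le N$, and Markov's inequality gives $\|\mb D\|_F^2\le4md$ with probability at least $3/4$. We choose $\mb D$ satisfying both this bound and Theorem~\ref{thm:coding}. In both cases the columns of $\mb B$, which are columns of $\mb D$, have norm at most $2N$.

Consider a gadget on an index set $I$. The basis dual to $(\mb k_i)_{i\in I}$ within their span consists of vectors of norm at most $1/\kappa$. The targets lie in $[0,1]$, so we can take $\|\mb a\|,\|\mb z\|\le N/\kappa$.

Let $\mb w_0$ be standard Gaussian in the orthogonal complement of this span. For $i\notin I$, the variable $\ip{\mb w_0}{\mb k_i}$ is centered normal with standard deviation at least $\kappa$. Its absolute value is therefore below $\kappa/(4N)$ with probability at most $1/(4N)$. Also $\Pr[\|\mb w_0\|>2\sqrt d]\le1/4$. Fix $\mb w_0$ outside all these events and take $\mb w=12N^2\kappa^{-2}\mb w_0$. Then $|\ip{\mb w}{\mb k_i}|\ge3N/\kappa$ for $i\notin I$, as Construction~\ref{con:gadget} requires.

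We obtain a gated ReLU MLP $\mb g$ whose weights are bounded in absolute value by $R=25N^3/\kappa^2$. Since $\mb g(\mb k_i)\in\cC_{f(i)}+\mb u_{f(i)}$,
\begin{equation}\label{eq:margin}
\ip{\mb g(\mb k_i)}{\mb e_{f(i)k}}>\rho(\V)\qquad\text{for all }k\ne f(i).
\end{equation}

\paragraph{Step 2: Rounding.}
Let $c_\sigma=\sup|\sigma-\ReLU|$, and set
\[
\eta=\frac{\rho(\V)}{14N^4R^2},\qquad Q=\frac{N+c_\sigma}{\eta}.
\]
Round $Q\mb A,Q\mb G,Q\mb B$ entrywise to integer matrices $\mb A',\mb G',\mb B'$. Let $\mb g'$ be the MLP with these weights and activation $\sigma$. For a key $\mb k$, a neuron $l$ and an output coordinate $p$, the three numbers
\[
\mb B'_{pl}/Q,\qquad(\mb A'\mb k)_l/Q,\qquad\sigma((\mb G'\mb k)_l)/Q
\]
differ by at most $\eta$ from $\mb B_{pl}$, $(\mb A\mb k)_l$ and $\ReLU((\mb G\mb k)_l)$, respectively. The latter three are bounded in absolute value by $NR$. The two products therefore differ by at most $7(NR)^2\eta$. Summing over at most $2N$ neurons and $N$ coordinates gives
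\[
\|Q^{-3}\mb g'(\mb k)-\mb g(\mb k)\|\le14N^4R^2\eta=\rho(\V).
\]
By \eqref{eq:margin}, $\mb g'$ stores $f$. Its weights have absolute value at most $QR+1$, which gives the bit bound.

\paragraph{Step 3: Random keys.}
Let $k=\lceil d/2\rceil$ and $\beta=N^{-6}/e$. Note that $\beta k/d\ge N^{-6}/9$. By (E5), a given key lies within $N^{-3}/3$ of the span of $\lfloor d/2\rfloor$ given other keys with probability at most $N^{-3k}$. There are at most $N^{\lfloor d/2\rfloor+1}\le N^{2k}$ such choices. The total failure probability is at most $N^{-k}\le1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a family of hard value lists depending on three parameters, and then choose the parameters.

\begin{lemma}\label{lem:hard}
Let $N\le M$. Suppose that integers $q\ge2$ and $n\ge1$ and a real number $a\ge6$ satisfy
\begin{equation}\label{eq:conditions}
2qn\le d,\qquad 2qe^{3an}\le M,\qquad 4qe^{4a}\le\rho^{-2}.
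\end{equation}
If $\sigma$ is ReLU or a polynomial, then
\[
\sup_{\V\in\mathcal V(M,\rho)}W_\sigma(\K,\V)=\Omega\big(Nqn\min\{1,a/\lambda_\sigma\}\big).
\]
Moreover, every family as in Theorem~\ref{thm:lower}(c) has at least $e^{Nqna/6}$ members.
\end{lemma}

\begin{proof}
Put $\delta=e^{-a}$ and $d'=q(n+1)\le2qn\le d$. All values will lie in $\R^{d'}\subseteq\R^d$, which we divide into $q$ blocks of $n+1$ coordinates.

\medskip\noindent\textbf{Step 1: The values.}
In the unit sphere of each block, choose a maximal $\delta$-separated set. Let $P$ be the union of these $q$ sets. The usual volume bound gives
\[
|P|\le q(3/\delta)^{n+1}\le qe^{3an}\le M/2 .
\]
Let $\mathbb T$ be the set of unit vectors in $\R^{d'}$ whose blocks all have norm $q^{-1/2}$. Let $X$ be a maximal $5\delta$-separated subset of $\mathbb T$.

Deleting one coordinate from each block maps $\mathbb T$ onto a product of balls. This product contains a cube of side $2/\sqrt{qn}$ in $\R^{qn}$, and it is covered by $|X|$ balls of radius $5\delta$. The unit ball of $\R^{qn}$ has volume at most $(2\pi e/(qn))^{qn/2}$. Hence
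\[
|X|\ge(11\delta)^{-qn}\ge e^{aqn/2}.
\]

For $\mb x\in X$, define
\[
\mb v_{\mb x}=(1+\delta^2)\,\mb x/\sqrt q .
\]
This vector has norm less than $1$. Put $N'=\lfloor N/2\rfloor$. For a tuple $\chi=(\mb x_1,\dots,\mb x_{N'})\in X^{N'}$, let $\V_\chi$ list the set $P\cup\{\mb v_{\mb x_1},\dots,\mb v_{\mb x_{N'}}\}$, which has at most $M$ elements. Let $f_\chi$ send key $i$ to $\mb v_{\mb x_i}$ for $i\le N'$, and send the other keys to arbitrary values. Since $N'\ge N/3$, there are at least $e^{Nqna/6}$ tuples.

\medskip\noindent\textbf{Step 2: Decodability.}
For each value $\mb v$, use the direction $\mb v/\|\mb v\|$. Against another value $\mb v'$ of the same norm, the normalized margin is $\|\mb v-\mb v'\|/(2\|\mb v\|)\ge\delta/2$. In the remaining cases, for $\mb p\in P$ and $\mb x\in X$, we have $\|\mb p-\mb v_{\mb x}\|\le2$ and $\ip{\mb p}{\mb x}\le q^{-1/2}$. Thus
\[
\ip{\mb x}{\mb v_{\mb x}-\mb p}\ge\frac{\delta^2}{\sqrt q},\qquad
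\ip{\mb p}{\mb p-\mb v_{\mb x}}\ge1-\frac{1+\delta^2}q\ge\frac14 .
\]
It follows that $\rho(\V_\chi)\ge\delta^2/(2\sqrt q)\ge\rho$. Hence $\V_\chi\in\mathcal V(M,\rho)$.

\medskip\noindent\textbf{Step 3: The cones are narrow.}
Suppose that $\mb o$ decodes to $\mb v_{\mb x}$ in $\V_\chi$. Its projection onto $\R^{d'}$ is nonzero; let $\hat{\mb o}$ be this projection normalized to unit length. Some block of $\hat{\mb o}$ has norm at least $q^{-1/2}$. The direction of that block is within $\delta$ of a point of $P$. Therefore
\[
\frac{1+\delta^2}{\sqrt q}\ip{\hat{\mb o}}{\mb x}
=\ip{\hat{\mb o}}{\mb v_{\mb x}}
>\max_{\mb p\in P}\ip{\hat{\mb o}}{\mb p}
\ge\frac{1-\delta^2/2}{\sqrt q}.
\]
This gives $\ip{\hat{\mb o}}{\mb x}>1-3\delta^2/2$, and so $\|\hat{\mb o}-\mb x\|<2\delta$.

Now let two functions store $f_\chi$ and $f_{\chi'}$, with $\chi\ne\chi'$. At a key where the tuples differ, their normalized projected outputs are more than $5\delta-4\delta=\delta$ apart. In particular the functions differ, which proves the last claim of the lemma.

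\medskip\noindent\textbf{Step 4: Counting.}
For unit vectors $\mb u,\mb u'\in\R^{d'}$ at distance more than $\delta$, the wedge $\{\mb t:\ip{\mb t}{\mb u}>0>\ip{\mb t}{\mb u'}\}$ has Gaussian measure $\angle(\mb u,\mb u')/(2\pi)\ge\delta/(2\pi)$. By (E4), there is a set of $T=O(qn/\delta^2)$ test vectors in $\R^{d'}$ that meets every such wedge. By Step 3, MLPs storing the fact sets of different tuples have different sign arrays on these test vectors.

Let $W=\max_\chi W_\sigma(\K,\V_\chi)$, which we may assume finite. After padding with zero neurons, each $f_\chi$ is stored by an MLP with exactly $W$ parameters. Lemma~\ref{lem:count} gives
\[
Nqna/6\le W\,[\,8\lambda_\sigma+\log(1+NT/W)\,].
\]
Put $\omega=W/(Nqn)$. If $\omega\ge1$, we are done. Otherwise $\log(1+NT/W)\le C+2a+\log(1/\omega)$ for an absolute constant $C$, so
\[
a/6\le\omega(8\lambda_\sigma+C+2a)+\omega\log(1/\omega).
\]
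Since $\omega\log(1/\omega)\le1/e\le a/12$, we conclude that
\[
\omega\ge\frac{a}{12(8\lambda_\sigma+C+2a)}=\Omega(\min\{1,a/\lambda_\sigma\}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_0=e^{-26}$, $d_0=6/c_0$ and $\rho_0=c_0/4$. The hypotheses give $q_0=\min\{d,\rho^{-2}\}$ and $\lambda\le\ell\le2d$. Choose
\[
b=\frac{\min\{\ell,\log(1+y)\}}{10},\qquad
a=6+b,\qquad
n=\left\lceil\frac{c_0\ell}a\right\rceil,\qquad
q=\left\lfloor c_0\min\left\{\frac dn,\ \frac{e^{-4b}}{\rho^2}\right\}\right\rfloor .
\]

\emph{The parameters are admissible.} We have $n\le1+c_0d/3\le c_0d/2$. Also $1+y\le3\rho^{-2}$, so $e^{4b}\le\sqrt{1+y}\le2/\rho$. These two estimates give $q\ge2$.

The first condition in \eqref{eq:conditions} follows from $qn\le c_0d$. For the second, note that $3an\le3a+3c_0\ell\le18+\ell$ and $q\le c_0q_0$. Hence $2qe^{3an}\le2c_0e^{19}M\le M$. For the third, $4qe^{4a}\le4c_0e^{24}\rho^{-2}\le\rho^{-2}$.

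\emph{The size of the bound.} Since $a\le6e^b$, $e^{5b}\le\sqrt{1+y}$ and $\ell\rho^{-2}=dy$,
\begin{equation}\label{eq:qn}
qn\ge\frac{c_0}2\min\left\{d,\ \frac{c_0\ell e^{-4b}}{a\rho^2}\right\}
\ge\frac{c_0d}2\min\left\{1,\ \frac{c_0y}{6\sqrt{1+y}}\right\}
=\Omega(d\min\{1,y\}).
\end{equation}
We also have
\begin{equation}\label{eq:min}
\min\{1,y\}\,\min\{1,a/\lambda\}\ge\tfrac1{10}\min\{1,\log(1+y)/\lambda\}.
\end{equation}
Indeed, for $y\le1$ the left side is at least $y/\lambda\ge\log(1+y)/\lambda$. For $y>1$, the inequality follows from $a\ge b$ and $\ell\ge\lambda$.

Together, \eqref{eq:qn} and \eqref{eq:min} give $qn\min\{1,a/\lambda\}=\Omega(\min\{d,\Psi/\lambda\})$. Lemma~\ref{lem:hard} now yields the lower bound in (a). Multiplying by $\lambda$ gives $qna=\Omega(\min\{d\lambda,\Psi\})$, which yields (c). For (b), combine Lemma~\ref{lem:hard} and \eqref{eq:qn} with $d\min\{1,y\}\ge\min\{d,\Psi\}$ and $\min\{1,a/\lambda_\sigma\}\ge1/\lambda_\sigma$.

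Finally, for keys in general position, Theorem~\ref{thm:main} and Lemma~\ref{lem:tau} give the upper bound $O(N+N\min\{d,\Psi/\lambda\})$. The term $N$ is absorbed because $\Psi\ge(\log2)\min\{d,\ell\}\ge(\log2)\lambda/2$. This completes (a).
\end{proof}

\end{document}
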